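\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mHK}{m_{\mathrm{HK}}}

\begin{document}

\title{A Short Proof of the Threshold for Greedy Reconstruction of Noisy Pooled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
The pooled data problem asks for the hidden bits of $n$ agents, given only
sums of these bits over pools of agents. Hahn-Klimroth and Kaaser (2022)
state how many random pools a greedy algorithm needs when the sums are
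corrupted by bit flips or by Gaussian noise.

We replace their analysis by the mean and variance of a single query and
one Chernoff bound. The argument treats both noise models and both sparsity
regimes at once. It gives the bounds of their proof for the score that this
proof studies. That score, however, depends on the hidden bits, and their
theorem is false as stated for the algorithm itself. For the algorithm our
argument gives a corrected bound, and we prove that it is sharp.
\end{abstract}

\begin{IEEEkeywords}
Pooled Data, Quantitative Group Testing, Noise, Greedy Algorithm, Sharp Threshold
\end{IEEEkeywords}

\section{Introduction}
Each of $n$ agents holds a hidden bit, and exactly $k$ of the bits are one.
A \emph{query} draws $n/2$ agents at random and reports the sum of their
bits. All $m$ queries run in parallel, and from their results we wish to
find every bit. The greedy algorithm lets each agent add up the results of
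its queries, less an offset $c$ for each, and selects the $k$ agents with
the largest totals.

Two kinds of noise may disturb a query. In the \emph{noisy channel model} a
one is misread with probability $p$ and a zero with probability $q$. The
case $q=0$ is the Z-channel (Z), and $q>0$ is the general noisy channel
(GNC). In the \emph{noisy query model} a Gaussian of variance $\lambda^2$
is added to the sum.

As usual, the regime $k=n^\theta$ with $\theta\in(0,1)$ is called
\emph{sublinear}, and $k=\zeta n$ with $\zeta\in(0,1)$ is called
\emph{linear}. In the linear regime we put $\theta=1$. Throughout,
\[
 \gamma=1-e^{-1/2},\qquad \delta=1-p-q,\qquad r=q+\delta k/n .
\]

The main theorem of Hahn-Klimroth and Kaaser \cite[Theorem~1]{HK} concerns
the noisy channel with constant $p,q$ and the offset $c=k/2$. It asserts
that the algorithm succeeds w.h.p.\footnote{With high probability, that is,
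with probability $1-o(1)$ as $n\to\infty$.} once $m$ exceeds $1+\eps$ times
\begin{itemize}
\item $4\gamma(1+\sqrt\theta)^2\,k\ln n/(1-p)$ \hfill(sublinear, Z),
\item $4\gamma(1+\sqrt\theta)^2\,qn\ln n/\delta^2$ \hfill(sublinear, GNC),
\item $16\gamma(q+\delta\zeta)\,n\ln n/\delta^2$
  \hfill(linear).\footnote{This is the bound reached in the proof in
  \cite{HK}. The statement there has $(q+\delta)\zeta$ for $q+\delta\zeta$,
  which we read as a misprint. It is the smaller number, so our negative
  results apply to it too.}
\end{itemize}
Up to a factor $1+o(1)$, each of the three equals
\[
 \mHK=4\gamma(1+\sqrt\theta)^2\,\frac{rn}{\delta^2}\ln n .
\]

\subsection{Our Contribution}
The assertion above cannot be proved as it stands, because it is false,
even without noise. We give one short proof that yields both the optimal
true statement about the algorithm and the statement, with its original
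constants, to which the proof in \cite{HK} is devoted.

Both kinds of noise may be present together. The parameters
$p,q,\lambda,c$ may depend on $n$ as long as $\delta=\Omega(1)$. Let
\begin{align}
 s^2&=\frac n2\,r(1-r)+\lambda^2+\Bigl(\frac{rn}2-c\Bigr)^2,\label{eq:s}\\
 m^\star&=8(\sqrt e-1)(1+\sqrt\theta)^2\,\frac{s^2}{\delta^2}\ln n .\notag
\end{align}

\begin{theorem}[Greedy Algorithm]\label{thm:main}
Fix $\eps\in(0,1)$. In both regimes and for every offset $c$,
\begin{itemize}
\item[(a)] if $m\ge(1+\eps)m^\star$, then w.h.p.\ the algorithm finds all
  hidden bits;
\item[(b)] if $m\le(1-\eps)m^\star$, then w.h.p.\ it does not.
\end{itemize}
\end{theorem}

Part (a) is the corrected main theorem. Part (b) is needed only to show
that nothing stronger holds.

The proof in \cite{HK} aims at inequality (3) of that paper. This
inequality compares what we call \emph{idealized scores}, in which the
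amount subtracted from an agent's total depends on its hidden bit. They are
defined in \eqref{eq:ideal} below.

\begin{theorem}[Idealized Scores]\label{thm:ideal}
Fix $\eps>0$ and evaluate $m^\star$ at $c=rn/2$. If
$m\ge(1+\eps)m^\star/\sqrt e$, then w.h.p.\ every agent with bit one has a
larger idealized score than every agent with bit zero.
\end{theorem}

The results for the two noise models follow by substitution.

\subsubsection*{Noisy Channel Model}
Let $\lambda=0$. The best offset is $c=rn/2$. Since
$\sqrt e-1=\sqrt e\,\gamma$, it gives
\[
 m^\star=\sqrt e\,(1-r)\,\mHK .
\]
So $(1+\eps)\mHK$ queries separate the idealized scores in all three cases,
with a factor $1-r$ to spare. For the algorithm with this offset, the bound
of \cite{HK} is valid exactly when $\lim r\ge\gamma$. In the sublinear
Z-channel, including the noiseless case, the constant $4\gamma\approx1.57$
has to be replaced by $4(\sqrt e-1)\approx2.59$.

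The offset $c=k/2$ is the best one when $p=q=0$, but it can be far worse
otherwise. In the Z-channel with constant $p>0$ it gives
$m^\star=\Theta(k^2\ln n)$.

\subsubsection*{Noisy Query Model}
Let $p=q=0$ and $c=k/2$. Then
\[
 m^\star=4(\sqrt e-1)(1+\sqrt\theta)^2
   \Bigl(k\Bigl(1-\frac kn\Bigr)+2\lambda^2\Bigr)\ln n .
\]
Noise with $\lambda^2=o(m/\ln n)$ adds only $o(m)$ and has no effect. If
$\lambda^2=\Omega(m)$, then $m=o(m^\star)$ and the algorithm fails w.h.p.
This is \cite[Theorem~2]{HK}, with the same correction to its constant.

\begin{remark}
A better decoder would not restore the original theorem. We show in the
appendix that for $q=\theta=0.01$ its bound is too small for every decoder
that uses these random pools.
\end{remark}

\subsection{Related Work}
The algorithm is due to Gebhard, Hahn-Klimroth, Kaaser and Loick
\cite{GHKL}. They state the constant $4\gamma$ for the noiseless sublinear
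case, so Theorem~\ref{thm:main} corrects that statement as well. The
analysis in \cite{HK} first concentrates the degrees of the pooling graph.
It then describes an agent's second neighborhood by a multinomial vector
and applies tail bounds for negatively associated variables. A cut-off is
optimized in three separate cases, and Gaussian noise needs a further
argument. We keep from \cite{GHKL,HK} the plan of placing a cut-off between
two means and taking a union bound on either side. None of the other steps
is needed. Hahn-Klimroth, Kaaser and Rau \cite{HKR} extend the neighborhood
analysis to approximate recovery on doubly regular designs.

Closest in method are two papers on a different design, in which each agent
joins each pool independently with probability $1/2$. Feige and Lellouche
\cite{FL} show that $2(1+\sqrt\theta)^2k\ln n$ noiseless queries suffice
asymptotically for a score that also uses the pools from which an agent is
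absent. Our variable \eqref{eq:X} is an analogue of that score, although it
appears only in the analysis. Li, Sangwan, Li and Mazumdar \cite{LSLM}
write differences of scores as sums over independent queries, as we do for
the scores. They treat Gaussian noise and the Z-channel separately, in the
sublinear regime, and their noiseless bound is about
$(16/\ln3)\,k\ln(k(n-k))$. Neither paper covers false positives.

The factor $(1+\sqrt\theta)^2$ is familiar from thresholding with Gaussian
measurements; see \cite{FRG}. Part (b) of Theorem~\ref{thm:main} uses a
truncated form of the second moment method known from the random energy
model; see \cite{Kis}. Scarlett and Cevher \cite{SC} give
information-theoretic lower bounds for noisy pooled data, and our appendix
is a calculation of that kind.

\section{Model}
The agents are $1,\dots,n$, and the vector $\sigma\in\{0,1\}^n$ of hidden
bits is uniform among those with $k$ ones. Independently, each query $a$
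makes $\Gamma=n/2$ uniform draws with replacement. They form the multiset
$\partial a$. We ignore rounding. Agent $i$ is drawn $\Delta_i$ times in
total and lies in $\Delta_i^\star$ distinct queries.

\subsection{Noisy Channel Model}
Every draw of agent $i$ is independently read as one with probability
$r_i=q+\delta\sigma_i$, and as zero otherwise. The result $Y_a$ of query
$a$ counts the draws read as one. Note that $r$ is the average of
$r_1,\dots,r_n$.

\subsection{Noisy Query Model}
An independent $\cN(0,\lambda^2)$ variable is added to each result. With
both kinds of noise, and given $\sigma$, the pairs $(\partial a,Y_a)$ are
therefore independent and identically distributed, and
\begin{equation}\label{eq:law}
 Y_a\sim\Bin(\Gamma,r)+\cN(0,\lambda^2)
\end{equation}
with independent summands. Thus \eqref{eq:s} says that
$s^2=\E(Y_a-c)^2$.

\section{Algorithm}
Each query sends its result once to every agent it contains. Agent $i$
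forms the sum $\Psi_i$ of the values it receives and the \emph{score}
\[
 S_i=\Psi_i-c\,\Delta_i^\star=\sum_{a:\,i\in\partial a}(Y_a-c).
\]
The $k$ agents with the highest scores output one, with ties broken by
index, and the others output zero. For $c=k/2$ this is Algorithm~1 of
\cite{HK}. The offset $c=rn/2$ is just as easy to use, since $k$, $p$ and
$q$ are known in that model.

The \emph{idealized score} of \cite[(3) and (4)]{HK} is
\begin{equation}\label{eq:ideal}
 \tilde S_i=\Psi_i-(\Gamma\Delta_i^\star-\Delta_i)\,r_i',
\end{equation}
where $r_i'$ is the average of $r_j$ over $j\ne i$, that is,
\begin{equation}\label{eq:rprime}
 r_i'=q+\delta\,\frac{k-\sigma_i}{n-1}=r-\frac{r_i-r}{n-1}.
\end{equation}

\section{Analysis}
We condition on $\sigma$ unless we say otherwise. All asymptotic estimates
are uniform in the agents involved.

\subsection{Preliminaries}
Suppose that $\E\xi=0$, $\E e^{|\xi|/2}=O(1)$ and $t=o(1)$. Taking
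expectations in $|e^y-1-y-y^2/2|\le|y|^3e^{|y|}$ with $y=t\xi$ gives
\begin{equation}\label{eq:taylor}
 \ln\E e^{t\xi}=\tfrac12t^2\Var\xi+O(|t|^3).
\end{equation}

\begin{lemma}\label{lem:sep}
Let $(X_1,\dots,X_n)$ be a random vector with
\[
 \E X_i=b+g\sigma_i,\quad \Var X_i=v+o(1),\quad \E e^{|X_i|/2}=O(1),
\]
where $0<g=o(1)$ and $v>0$ is a constant. Let $(T_1,\dots,T_n)$ be the sum
of $m$ independent copies of this vector. If $m\ge(1+\eps)m_0$ for a fixed
$\eps>0$ and
\[
 m_0=2v(1+\sqrt\theta)^2g^{-2}\ln n ,
\]
then w.h.p.\ $T_i>T_j$ whenever $\sigma_i=1$ and $\sigma_j=0$.
\end{lemma}

\begin{proof}
Fix $\beta>0$ and use \eqref{eq:taylor} with $\xi=\pm(X_i-\E X_i)$ and
$t=\beta g/v$. By Markov's inequality,
\begin{align*}
 \Pr\bigl(\pm(T_i-\E T_i)\ge\beta gm\bigr)
 &\le e^{-t\beta gm+(v+o(1))t^2m/2}\\
 &=e^{-(1+o(1))\beta^2g^2m/(2v)}\\
 &\le n^{-(1+\eps/2)\beta^2(1+\sqrt\theta)^2}.
\end{align*}
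Let $\alpha=1/(1+\sqrt\theta)$. For agents with bit zero take the upper
tail and $\beta=\alpha$. For agents with bit one take the lower tail and
$\beta=1-\alpha$. Then the cut-off $(b+\alpha g)m$ strictly separates the
two classes, except with probability at most
$n\cdot n^{-(1+\eps/2)}+k\,n^{-(1+\eps/2)\theta}=o(1)$.
\end{proof}

\subsection{A Single Query}
Consider one query with result $Y$, and put $Z=(Y-c)/s$. Then $\E Z^2=1$
and $|\E Z|\le1$. From $r\ge\delta k/n$ and $1-r\ge\delta(1-k/n)$ we get
$s^2=\Omega(k)$, so $s\to\infty$.

By \eqref{eq:law}, $Z-\E Z$ is a sum of independent centered terms of total
variance at most one. Each term $y$ is Gaussian or has $|y|\le1$, so that
$\E e^{\pm y}\le e^{\E y^2}$. Hence
\begin{equation}\label{eq:exp}
 \E e^{|Z|}\le 2e^2 .
\end{equation}

Let $M_i$ be the indicator that the query \emph{misses} agent $i$, and let
\[
 \kappa=\E M_i=(1-1/n)^\Gamma=e^{-1/2}+O(1/n).
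\]
The proof rests on one observation: \emph{a query that misses $i$ is a
query on the other $n-1$ agents.} Given $M_i=1$, the law \eqref{eq:law}
thus holds with $r_i'$ in place of $r$. By \eqref{eq:rprime}, this changes
the mean and the variance of $Y$ by $O(1)$, and we obtain
\begin{align}
 \E[Z\mid M_i=1]&=\E Z-\frac{\Gamma(r_i-r)}{(n-1)s},\label{eq:first}\\
 \E[Z^2\mid M_i=1]&=1+O(1/s).\label{eq:second}
\end{align}

\subsection{Algorithmic Achievability}
\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The query contributes $(1-M_i)Z$ to $S_i/s$. Subtracting $(1-\kappa)Z$ from
the contribution to every agent leaves the ranking unchanged. So the
algorithm ranks the agents by the sums $T_i$, over the $m$ queries, of
\begin{equation}\label{eq:X}
 X_i=(\kappa-M_i)Z .
\end{equation}
By \eqref{eq:first} and \eqref{eq:second},
\begin{align*}
 \E X_i&=\frac{\kappa\Gamma(r_i-r)}{(n-1)s}=O(1/s),\\
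 \E X_i^2&=\kappa^2+(1-2\kappa)\E[M_iZ^2]=\kappa(1-\kappa)+O(1/s).
\end{align*}
As $|X_i|\le|Z|$, \eqref{eq:exp} shows that Lemma~\ref{lem:sep} applies
with
\[
 g=\frac{\kappa\Gamma\delta}{(n-1)s}=(1+o(1))\frac{\delta}{2\sqrt e\,s},
 \qquad v=\frac{\gamma}{\sqrt e}.
\]
These values give $m_0=(1+o(1))m^\star$.
\end{proof}

This completes the proof of the corrected main theorem. The same lemma
handles the idealized scores.

\begin{proof}[Proof of Theorem~\ref{thm:ideal}]
Let $c=\Gamma r$, and let $A_i\sim\Bin(\Gamma,1/n)$ count the draws of
agent $i$ in the query. The query contributes
\[
 \tilde X_i=\bigl((1-M_i)(Y-\Gamma r_i')+A_ir_i'\bigr)/s
\]
to $\tilde S_i/s$. Since $\E[Y-\Gamma r_i'\mid A_i]=A_i(r_i-r_i')$ and
$M_iA_i=0$, we have $\E\tilde X_i=r_i\,\E A_i/s=r_i/(2s)$. Moreover,
\[
 |\tilde X_i-(1-M_i)Z|\le(1+A_i)/s,\qquad \E e^{A_i}\le e^{(e-1)/2}.
\]
So $\Var\tilde X_i=1-\kappa+o(1)$ by \eqref{eq:second}, and
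$\E e^{|\tilde X_i|/2}=O(1)$ by \eqref{eq:exp} and Cauchy--Schwarz.
Lemma~\ref{lem:sep} applies with $g=\delta/(2s)$ and $v=\gamma$, which
gives $m_0=m^\star/\sqrt e$.
\end{proof}

\begin{remark}
The two proofs locate the error in \cite{HK}. The bit $\sigma_i$ changes
$r_i'$ by only $\delta/(n-1)$. In \eqref{eq:ideal}, however, this change is
multiplied by about $\Gamma\gamma m$. It therefore supplies about
$\gamma\delta m/2$ of the gap $\delta m/2$ between the idealized scores.
The algorithm sees only the remaining $(1-\gamma)\delta m/2$.
\end{remark}

\subsection{Algorithmic Failure}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Suppose first that $m\le\ln^4n$, and let $\sigma$ be random. The results
can be generated from the $m$ noiseless sums and independent randomness.
Given that randomness and the pools, the output takes at most
$(\Gamma+1)^m$ values. It equals $\sigma$ with probability at most
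$(\Gamma+1)^m/\binom nk=o(1)$.

Now let $m>\ln^4n$, fix $\sigma$, and take $X_i,T_i,g,v$ from the proof of
part (a). For $i\ne j$ we have
$\E M_iM_j=(1-2/n)^\Gamma=\kappa^2+O(1/n)$. Missing both agents again
changes $r$ by $O(1/n)$, so \eqref{eq:second} also holds given $M_iM_j=1$.
Therefore
\begin{align*}
 \E X_iX_j&=\kappa^2-\kappa\,\E[(M_i+M_j)Z^2]+\E[M_iM_jZ^2]\\
 &=O(1/s+1/n).
\end{align*}
Thus $\Cov(X_i,X_j)=O(k^{-1/2})$, while $\Var X_i=v+O(k^{-1/2})$.

Consider one of the two classes of agents and let $N$ be its size. For its
members put
\[
 U_i=\pm\frac{T_i-\E T_i}{\sqrt{2vm\ln N}},
\]
with the plus sign for bit zero and the minus sign for bit one. Fix
$(x,y)\ne(0,0)$. Apply \eqref{eq:taylor} to the centered version of
$(xX_i+yX_j)/(|x|+|y|)$, with $t=\pm(|x|+|y|)\sqrt{2\ln N/(vm)}$. The
errors from the $m$ queries add up to
$O(k^{-1/2}\ln n+m^{-1/2}\ln^{3/2}n)=o(1)$, so for $i\neq j$
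\begin{equation}\label{eq:pair}
 \E N^{2xU_i+2yU_j}=(1+o(1))N^{x^2+y^2}.
\end{equation}

Fix $\eta>0$ with $1-2\eta>\sqrt{1-\eps}$. Let $x=1-\eta$ and
\[
 L_i=N^{2xU_i-x^2},\qquad L_i'=L_i\mathbf 1\{|U_i-x|\le\eta\}.
\]
Then $L_i'\le N^{1-\eta^2}$. By \eqref{eq:pair}, both $\E L_i$ and
$\E L_iL_j$ are $1+o(1)$, and
\[
 \E[L_i-L_i']\le\sum_\pm\E\bigl[L_iN^{\pm2\eta(U_i-x)-2\eta^2}\bigr]
 =O(N^{-\eta^2}).
\]
Hence the average $R$ of $L_i'$ over the class satisfies $\E R=1+o(1)$ and
\[
 \E R^2\le N^{-\eta^2}\,\E R+\max_{i\ne j}\E L_iL_j=1+o(1).
\]
By Chebyshev's inequality $R>0$ w.h.p., and then some member has
$U_i\ge1-2\eta$.

Applying this to both classes, we find w.h.p.\ agents $i,j$ with
$\sigma_i=0$, $\sigma_j=1$ and
\begin{align*}
 T_i-T_j&\ge(1-2\eta)\sqrt{2vm}\,
    \bigl(\sqrt{\ln(n-k)}+\sqrt{\ln k}\bigr)-gm\\
 &=gm\Bigl((1-2\eta+o(1))\sqrt{m^\star/m}-1\Bigr)>0 .
\end{align*}
An agent with bit zero outranks one with bit one, so the output is wrong.
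\end{proof}

\section{Conclusion}
Once the scores are viewed as sums over independent queries, the structure
of the pooling graph drops out of the analysis. The noise and the offset
matter only through $\delta$ and the mean square $s^2$ of one shifted
result. This is why one calculation covers every case and gives the exact
threshold of the greedy algorithm. We have not determined the optimal
number of queries for decoders that use several rounds.

\appendix
The following bound is not used in the proofs above. It shows that the GNC
case of \cite[Theorem~1]{HK} cannot be repaired by changing the decoder.

\begin{proposition}
Consider the sublinear regime with $\lambda=0$ and constants $p\ge0$,
$q>0$. Any decoder that finds $\sigma$ w.h.p.\ from the pools and their
results needs
\[
 m\ge(2-o(1))(1-\theta)(1-q)\,qn\ln n/\delta^2 .
\]
\end{proposition}

For $q=\theta=0.01$ we have $2(1-\theta)(1-q)>1.96$, whereas
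$4\gamma(1+\sqrt\theta)^2<1.91$.

\begin{proof}
Let $\sigma$ be random, and let $H$ and $Y$ be the noiseless and the noisy
sum of one query $a$. By Fano's inequality, the mutual information between
$\sigma$ and the data must be at least
$(1-o(1))\ln\binom nk\ge(1-o(1))(1-\theta)k\ln n$. The queries are
independent given $\sigma$, so this information is at most
\[
 m\,I(\sigma;\partial a,Y)=m\,I(\sigma;Y\mid\partial a)\le m\,I(H;Y).
\]

Let $u_\ell$ and $w_\ell$ be the true bit and the read bit of draw $\ell$,
each normalized to mean zero and variance one. Their correlation $\rho$
satisfies
\[
 \rho^2=\frac{\delta^2\frac kn(1-\frac kn)}{r(1-r)}
 =(1+o(1))\frac{\delta^2k}{q(1-q)n}=o(1).
\]
It remains to show that $I(H;Y)\le\rho^2/2+O(\rho^3)$.

We use a classical orthogonal expansion, cf.\ \cite{Lan}. Let $Q$ be the
law under which the $2\Gamma$ bits are independent with the same marginals.
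The true law has density $\prod_\ell(1+\rho u_\ell w_\ell)$ with respect to
$Q$. Expand the product and condition on $(H,Y)$, which averages over
separate permutations of $u$ and $w$. The density of $(H,Y)$ is then $1+D$,
where
\begin{gather*}
 D=\sum_{j=1}^\Gamma\rho^jK_j(u)K_j(w),\\
 K_j(u)=\binom\Gamma j^{-1/2}\sum_{|J|=j}\prod_{\ell\in J}u_\ell .
\end{gather*}
The products $K_j(u)K_j(w)$ are orthonormal under $Q$. With
$F=K_1(u)K_1(w)$, this gives $\E_QD^2=\rho^2+O(\rho^4)$ and
$\E_Q(D-\rho F)^2=O(\rho^4)$. Also $\E_QF^4=O(1)$, because
$\E K_1(u)^4\le3+\E u_1^4/\Gamma=O(1)$ and likewise for $w$. By
Cauchy--Schwarz,
\[
 \E_Q[D^2\min(|D|,1)]\le2\rho^2\,\E_Q[F^2|D|]+O(\rho^4)=O(\rho^3).
\]
Finally, $I(H;Y)=\E_Qh(D)$ for $h(x)=(1+x)\ln(1+x)-x$. We have
$h(x)\le x^2/2$ for $x\ge0$. For $-1\le x\le0$ we have
$h(x)=\sum_{j\ge2}|x|^j/(j(j-1))\le(x^2+|x|^3)/2$. Hence
$I(H;Y)\le\rho^2/2+O(\rho^3)$.
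\end{proof}

\end{document}
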